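# THE BEST GUARANTEED EFFICIENCY FOR ELLIPTICAL LOCATION IN HIGH DIMENSION, ATTAINED WITH HIGH BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

We estimate the center of a $p$-dimensional elliptical distribution with unknown scatter from $n$ observations, when $p\to\infty$, $\liminf n/p>1$ and $2n/p^2\to\gamma<\infty$. Estimators are compared by their maximal truncated Mahalanobis risk. The radial distribution is arbitrary, provided that no single observation dominates the sum of the inverse squared radii. We construct an affine equivariant estimator whose efficiency at every such distribution is at least $1-\gamma$, even against competitors that are told the true radius of each observation. Its breakdown point at samples in general position is at least $\lfloor (n-p+1)/2\rfloor/n$. Against these competitors, $(1-\gamma)_+$ is the best possible guarantee. In particular, when $n=o(p^2)$, one estimator is fully efficient at all these distributions at once. When $\gamma>1$, no estimator guarantees a positive efficiency, even against competitors that know only the radial distribution.

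*AMS subject classifications.* 62F35, 62H12, 62C20.

*Key words and phrases.* Elliptical distribution, information bound, uniform efficiency, breakdown point, high dimension.

## 1. Introduction

Suppose that we observe

$$X_i=\mu+R_iGu_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $u_1,\dots,u_n$ are independent and uniform on the unit sphere of $\mathbb R^p$, and the positive radii $R_1,\dots,R_n$ are independent of the $u_i$. The center $\mu$ and the nonsingular scatter matrix $\Sigma=GG^T$ are unknown. Independent radii with a common distribution give a sample from an elliptical distribution.

Lopuhaä (1992) showed that a high breakdown point is compatible with high efficiency in this model. He computes a location M-estimator in the metric of a robust covariance estimator. The metric supplies the breakdown point, and for fixed $p$ its estimation error has no first-order effect. The efficiency does depend on how well the loss function suits the radial distribution, and it is usually judged at a few examples [Maronna (1976)]. We ask what efficiency one estimator can guarantee at all radial distributions together.

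For fixed $p$, adaptive estimators attain the Fisher bound at each sufficiently regular density [Stone (1975), Bickel (1982); see also Fortunati, Delmas and Ollila (2026)]. Already on the line, the convergence is not uniform in the density [Klaassen (1979)]. Robust proposals for larger $p$, such as those of Maronna and Yohai (2015) and Dalalyan and Minasyan (2022), aim at efficiency under normality.

For spherical normal observations with unequal unknown variances, Chierichetti, Dasgupta, Kumar and Lattanzi (2014) use pairwise distances to obtain nearly the known-variance rate when $p$ is at least of order $\log n$. Compton and Valiant (2024) extend this to $p\ge2$, up to logarithms. Feng, Liu and Ma (2021) and Yan, Zhao and Feng (2025) show that inverse norm weights are optimal within a class of weighted spatial sign procedures. These results do not compare a procedure with all competitors at a general elliptical distribution.

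If $\Sigma$ were known, no guarantee would be possible, since $p+1$ random points on a sphere determine its center. We show that the situation is quite different when $\Sigma$ is unknown and $p$ is large. Let $p\to\infty$, with $\liminf n/p>1$ and $2n/p^2\to\gamma<\infty$. Our main result is that no estimator, even one that is told all the radii, has a maximal squared Mahalanobis error asymptotically below

$$(1-\gamma)\Big/\sum_{i=1}^nR_i^{-2}. \tag{1.2}$$

This needs no assumption on the radii, and the Fisher information may be infinite. On the other hand, suppose that the radii are exchangeable and that no term dominates the sum in (1.2). Then one high breakdown estimator attains the squared error $1/\sum R_i^{-2}$ without knowing the radii or their distribution. Its efficiency is therefore at least $1-\gamma$. We also show that no estimator has a better guarantee against competitors that are told the radii.

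The proof of (1.2) involves the matrices $u_iu_i^T$, as does the problem of fitting an ellipsoid through normal points. That problem has its threshold at $n\sim p^2/4$ [de la Cerda, Potechin, Tulsiani and Xu (2026), Misiakiewicz and Wen (2026)]. Here an exact fit always exists, and the question is how much it reveals about $\mu$. The factor $1-2n/p^2$ also occurs in learning a quadratic form from exact evaluations [Maillard, Troiani, Martin, Krzakala and Zdeborová (2024)].

Section 2 contains the definitions, and Section 3 gives the expansion of the estimator. The information bound is proved in Section 4 and its sharpness in Section 5. Section 6 deals with contaminated samples.

## 2. Definition

All limits are for $p\to\infty$. The sample size and the distribution of the radii may depend on $p$. We use the following conditions.

**(A)** $\liminf n/p>1$ and $2n/p^2\to\gamma\in[0,\infty)$.

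**(N)** The radii are exchangeable, and $\max_iR_i^{-2}/\sum_jR_j^{-2}\to0$ in probability.

For independent identically distributed radii, (N) holds whenever $R_1^{-2}/ER_1^{-2}$ is uniformly integrable. This covers the normal distribution, Student distributions with fixed degrees of freedom, and the uniform distributions in and on an ellipsoid. Neither a density nor a positive moment is required.

Write $\|x\|_A^2=x^TAx$. The loss and the asymptotic risk of an estimator $T$ are

$$L(T)=\Big(\sum_iR_i^{-2}\Big)\|T-\mu\|_{\Sigma^{-1}}^2,\qquad
\mathcal R(T)=\lim_{b\to\infty}\liminf_{p\to\infty}\sup_{\mu,\Sigma}E\min\{L(T),b\}.$$

All our statements remain true with $\limsup$ in place of $\liminf$. An *informed* estimator may depend on $R_1,\dots,R_n$ as well as on the observations. An ordinary estimator $t$ *guarantees efficiency* $e$ if $e\,\mathcal R(t)\le\mathcal R(T)$ for every sequence of radial distributions satisfying (N) and every informed $T$.

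Let $y_1,\dots,y_N\in\mathbb R^d$, with $N>d$, be such that any $d$ of them are linearly independent. Then there are positive weights, unique up to a common factor, with

$$\omega_i\,y_i^T\Big(\sum_j\omega_jy_jy_j^T\Big)^{-1}y_i=\frac dN,\qquad i=1,\dots,N \tag{2.1}$$

[Tyler (1987), Kent and Tyler (1988)]. We call them the Tyler weights, and $\sum\omega_jy_jy_j^T$ the Tyler matrix. The weights are invariant under nonsingular linear maps. Multiplying $y_i$ by $c$ divides $\omega_i$ by $c^2$.

**DEFINITION 2.1.** If $n<5p$, let $s_n$ be the weighted mean of the $X_i$, with the Tyler weights of the vectors $(1,X_i)\in\mathbb R^{p+1}$.

If $n\ge5p$, split the indices into the first $\lfloor n/2\rfloor$ and the rest. For each half $I$, let $A$ be the inverse Tyler matrix of $\lfloor n/4\rfloor$ differences of disjoint consecutive pairs from the other half. Put

$$W(t)=\frac{\sum\|X_i-t\|_A^{-2}X_i}{\sum\|X_i-t\|_A^{-2}},$$

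where the sums run over the $i\in I$ with $X_i\ne t$. Let $X_J$ be the first member of the first pair in $I$ that minimizes $\|X_i-X_j\|_A$, $i\neq j$, and put $s_I=W(W(X_J))$. Let $s_n$ be the average of the two vectors $s_I$.

In the first case $s_n$ is the Cauchy maximum likelihood estimator [Kent and Tyler (1991)]. In the second it makes two reweighting steps for the criterion of Lopuhaä (1992), with $\rho(y)=\log y$. Weights of this type go back to Neyman and Scott (1948).

**DEFINITION 2.2.** Let $m_n$ be any affine equivariant location estimator, let $h=\lceil(n+p)/2\rceil$, and let $K=K_0+2$, with $K_0$ the absolute constant in (F4) below. Put $t_n=s_n$ if $s_n$ is defined and satisfies both of the following conditions.

(a) $|\ell(s_n)|\le\log n$ for every affine function $\ell$ such that $|\ell(X_i)|\le1$ for at least $h$ indices.

(b) Every closed halfspace containing $s_n$ contains at least $n/2-K\sqrt{np}$ observations.

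Otherwise put $t_n=m_n$.

Both $s_n$ and $t_n$ are affine equivariant. For $n\ge5p$ they depend on the order of the observations. We make no claim about the cost of checking (a) and (b).

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The letters $c,C$ denote positive constants. We use four standard facts [see Vershynin (2018)], in which $u$ is uniform on the unit sphere.

**(F1)** A 1-Lipschitz function of $u$ deviates from its mean by more than $s$ with probability at most $2e^{-cps^2}$.

**(F2)** For $k\ge p/2$, the $L^q$ norm of $\|p\sum_{j\le k}u_ju_j^T-kI\|$ is at most $C_q\sqrt{kp}$. For $k\ge p$, the singular values of a $k\times p$ standard normal matrix lie within $\sqrt p+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$.

**(F3)** For symmetric $B$,
$$E(u^TBu)^2=\frac{(\operatorname{tr}B)^2+2\|B\|_F^2}{p(p+2)},$$
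and the $L^q$ norm of $u^TBu$ is at most $C_q$ times its $L^2$ norm.

**(F4)** For independent random vectors $X_i\in\mathbb R^p$, with probability at least $1-e^{-p}$, the number of $X_i$ in every closed halfspace is within $K_0\sqrt{np}$ of its expectation.

The last fact combines the Vapnik–Chervonenkis and bounded differences inequalities. Their proofs do not require identical distributions.

## 3. Asymptotic behaviour

Put $a_i=R_i^{-1}/(\sum_jR_j^{-2})^{1/2}$, so that $\sum a_i^2=1$.

**THEOREM 3.1.** *Under* (A) *and* (N), $\mathbb P(t_n=s_n)\to1$ *and*

$$\Big(\sum_iR_i^{-2}\Big)^{1/2}G^{-1}(t_n-\mu)=\sum_ia_iu_i+o_P(1) \tag{3.1}$$

*in Euclidean norm. Consequently $L(t_n)\to1$ in probability, and $\mathcal R(t_n)=1$.*

We first show that certain Tyler weights are nearly equal. For results of this kind, and for the idea of examining the extreme weights, see Couillet, Pascal and Silverstein (2015), Zhang, Cheng and Singer (2016) and Romanov, Kur and Nadler (2023).

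**LEMMA 3.1.** *Let $z_1,\dots,z_N$ be independent $N(0,I_p)$ vectors, where $\liminf N/p>1$ and $N=O(p^2)$.*

(i) *Their Tyler weights satisfy $\max\omega_i/\min\omega_i\to1$ in probability.*

(ii) *If $N=O(p)$ and $a$ is a nonrandom unit vector with $\max|a_i|\to0$, the same holds for the vectors $(a_i\|z_i\|,z_i)$.*

**PROOF.** Consider (2.1) in general. Let $Y$ have rows $y_j^T$, and let $H$ be the orthogonal projection onto its column space. We may assume that $Y^TY=I$. For a positive diagonal matrix $D$,

$$2I-Y^TDY\preceq(Y^TDY)^{-1}\preceq Y^TD^{-1}Y.$$

Let $\omega_i$ be the smallest weight and $\omega_k$ the largest. Apply the first inequality with $D_{jj}=\omega_j/\omega_k$ and the second with $D_{jj}=\omega_j/\omega_i$. Since $H^2=H$, we get

$$H_{kk}+\sum_j\Big(1-\frac{\omega_j}{\omega_k}\Big)H_{kj}^2\le\frac dN\le H_{ii}-\sum_j\Big(1-\frac{\omega_i}{\omega_j}\Big)H_{ij}^2.$$

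As $(1-x)+(1-y)\ge1-xy$ on $[0,1]^2$, it follows that

$$\Big(1-\frac{\omega_i}{\omega_k}\Big)\sum_j\min(H_{ij}^2,H_{kj}^2)\le H_{ii}-H_{kk}. \tag{3.2}$$

(i) Now $H$ is a uniformly distributed projection of rank $p$. Put $\beta=p/N$. For a fixed unit vector $e$, the variable $e^THe$ has the Beta$(p/2,(N-p)/2)$ distribution. Chi-square tail bounds, polarization and a union bound give $\max_{i,k}|H_{ik}-\beta\delta_{ik}|=o_P(\beta)$.

For $i\ne k$, let $F$ consist of columns $i,k$ of $H$, with rows $i,k$ deleted. From $H^2=H$ we obtain $F^TF=\beta(1-\beta)(I_2+o_P(1))$, uniformly in $i,k$. By rotation invariance, $O=F(F^TF)^{-1/2}$ is distributed as $Z(Z^TZ)^{-1/2}$, where $Z$ is a standard normal $(N-2)\times2$ matrix.

The map $(f,g)\mapsto(\sum_j\min(f_j^2,g_j^2))^{1/2}$ is Lipschitz. Its value at the columns of $Z/\sqrt N$, and hence at those of $O$, exceeds a positive constant with probability $1-Ce^{-cN}$. Thus, with probability tending to 1, the sum in (3.2) is at least $c\beta$ for all pairs. This proves (i).

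(ii) The vector $a'=(a_i\|z_i\|/\sqrt p)_i$ satisfies $\|a'-a\|=o_P(1)$. The new projection is $H+ff^T$, where $f$ is the unit vector along $(I-H)a'$. We have
$$(I-H)a=\kappa a+\sqrt{\kappa(1-\kappa)}\,\theta,$$
where $\kappa=1-\beta+o_P(1)$ and $\theta$ is uniform on the unit sphere of $a^\perp$. Hence $\max|f_i|=o_P(1)$, and the rows of $H$ change uniformly by $o_P(1)$ in Euclidean norm. Since $\beta$ is bounded away from 0, (3.2) applies as before. □

**PROOF OF THEOREM 3.1.** Given the unordered radii, each half $I$ is a simple random sample. So $\sum_Ia_i^2$ has mean $|I|/n$ and variance at most $\max a_i^2$. By conditioning, it suffices to treat nonrandom radii $r_i$ with $\max a_i\to0$ and $\sum_Ia_i^2\to1/2$.

By equivariance we take $\mu=0$, $G=I$ and $a_i=1/r_i$. Then $a_i^2X_i=a_iu_i$. Let $U$ be the matrix with rows $u_i^T$. By (F2), $\|U\|\le C\sqrt{n/p}$ with probability tending to 1.

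*The case $n<5p$.* Write $u_i=z_i/\|z_i\|$ with standard normal $z_i$. Then $(1,X_i)$ equals $(a_i\|z_i\|,z_i)$ divided by $a_i\|z_i\|$. By Lemma 3.1(ii), its normalized Tyler weight is $a_i^2(1+\epsilon_i)$, with $\max|\epsilon_i|=o_P(1)$. Therefore
$$\Big\|s_n-\sum a_iu_i\Big\|\le\|U\|\max|\epsilon_i|=o_P(1).$$

*The case $n\ge5p$.* Consider one half. For the moment, rescale so that $\sum_Ia_i^2=1$, and label its radii so that $r_1\le r_2\le\cdots$. Normalize $A$ to have trace $p$. The differences from the other half have independent uniform directions. By Lemma 3.1(i) and (F2),
$$\|A\|=O_P(1),\qquad \|A-I\|=O_P(\sqrt{p/n})+o_P(1).$$

The matrix $A$ is independent of the $u_i$, $i\in I$. By (F1), $\max_{i,j\in I}|u_i^TAu_j-\delta_{ij}|=o_P(1)$. Put $g_i=u_i^TAu_i-1$. Using (F3) and $n=O(p^2)$, we find

$$\|U\|^2\sum a_i^2g_i^2=O_P\Big(\frac n{p^2}\|A-I\|^2\Big)=o_P(1),$$

$$\Big\|\sum a_iu_iu_i^T\Big\|\le\frac{\sqrt n}p+\Big\|\sum a_i(u_iu_i^T-I/p)\Big\|_F=O_P(1).$$

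Suppose that $|\epsilon_i|\le C(|g_i|+|u_i^Tv|+\kappa a_i^2)$ for all $i$, where $v$ and $\kappa$ may be random. Taking inner products with unit vectors and applying the Cauchy–Schwarz inequality gives

$$\Big\|\sum\epsilon_ia_iu_i\Big\|\le o_P(1)+O_P(1)\|v\|+C\kappa\max a_i. \tag{3.3}$$

For the first step, put $\sigma=\|X_J\|_A$ and $\theta_i=1/(1+\sigma^2a_i^2)$. For $i\ne J$,
$$\|X_i-X_J\|_A^{-2}=a_i^2\theta_i(1+\epsilon_i).$$
Here $\max|\epsilon_i|=o_P(1)$, and with probability tending to 1 the condition for (3.3) holds with $v=AX_J/\sigma=O_P(1)$ and $\kappa=0$. The $\theta_i$ are nondecreasing and lie in $[0,1]$. Summation by parts and Doob's inequality yield
$$\Big\|\sum\theta_ia_iu_i\Big\|\le\max_k\Big\|\sum_{i\ge k}a_iu_i\Big\|=O_P(1).$$
So the numerator of $W(X_J)$ is $O_P(1)$.

Uniformly in $i\ne j$, we have $\|X_i-X_j\|_A^2=(r_i^2+r_j^2)(1+o_P(1))$. The choice of $J$ therefore gives $\sigma^2\le3r_2^2$ with probability tending to 1. Then $\theta_i\ge1/4$ for $i\ge2$, and the denominator is at least $1/4-o_P(1)$. We conclude that $m=W(X_J)$ satisfies $\|m\|=O_P(1)$.

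For the second step,
$$\|X_i-m\|_A^2=r_i^2\big(1+g_i-2a_iu_i^TAm+a_i^2\|m\|_A^2\big).$$
The weights are thus $a_i^2(1+\epsilon_i)$, with $\max|\epsilon_i|=o_P(1)$. Apply (3.3) with $v=(\max a_i)Am$ and $\kappa=\|m\|_A^2$. This gives $s_I=\sum_Ia_iu_i+o_P(1)$. In the original scale it reads $s_I=2\sum_Ia_iu_i+o_P(1)$. Averaging proves (3.1) for $s_n$.

The variable $\|\sum a_iu_i\|^2$ has mean 1 and variance at most $2/p$. So in both cases $\|s_n\|\to1$ in probability. It remains to verify the two conditions of Definition 2.2.

*Condition* (a). We claim that for a small constant $\eta>0$, with probability tending to 1,

$$\|U_Sv+\beta a_S\|\ge\eta\sqrt{n/p}\,\|v\|\quad\text{for all } v\in\mathbb R^p,\ \beta\in\mathbb R,\ |S|=h. \tag{3.4}$$

Only $\|v\|=1$ and $|\beta|\|a_S\|\le C\sqrt{n/p}$ need to be considered. For each $S$, approximate these pairs by a net of at most $(C/\eta)^{p+1}$ points. At a net point, $\sqrt p\,(U_Sv+\beta a_S)$ has independent coordinates with densities at most 1. Its norm is therefore below $2\eta\sqrt n$ with probability at most $(C\eta)^h$. Since $h-p-1\ge cn$, the union bound $2^n(C/\eta)^{p+1}(C\eta)^h$ tends to 0 for small $\eta$. This proves (3.4).

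Suppose that $\ell(x)=v^Tx+\beta$ satisfies $|\ell(X_i)|\le1$ on $S$. Then $\|U_Sv+\beta a_S\|\le\|a_S\|$. By (3.4), $\sqrt{n/p}\,\|v\|\le\|a_S\|/\eta$, so that $\|v\|\le1/\eta$ and $|\beta|\le1+C/\eta$. Thus $|\ell(s_n)|$ is bounded by a constant when $\|s_n\|\le2$.

*Condition* (b). A halfspace that meets the ball $\|x\|\le2$ contains $X_i$ with probability at least $1/2-2\sqrt p\,a_i$. Since $\sum a_i\le\sqrt n$, condition (b) follows from (F4). □

## 4. The information bound

The following bound holds in finite samples. It persists when $\Sigma$ is known up to a vanishing error in operator norm.

**THEOREM 4.1.** *For every $\delta>0$ there are $p_0$ and $C$ with the following property. Let $p\ge p_0$, $p\le n\le(1-\delta)p^2/2$ and $b\ge1$. For every joint distribution of the radii and every informed estimator $T$,*

$$\sup_{\mu\in\mathbb R^p,\ \|\Sigma-I\|\le5p^{-1/4}}E\min\{L(T),b\}\ \ge\ 1-\frac{2n}{p^2}-\frac2b-C\sqrt{\frac bp}. \tag{4.1}$$

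The proof is a form of the van Trees argument [Gill and Levit (1995)]. With given radii the model has no score function for $\mu$. Instead we move $\mu$, $G$ and the $u_i$ together, so that every observation stays fixed. The divergence of this motion takes the place of the score.

Let $\mathcal S$ be the space of symmetric $p\times p$ matrices, and put $\operatorname{sym}B=(B+B^T)/2$ and $\phi_j=u_ju_j^T$. We write $V=O_*(\alpha)$ if, for each fixed $q$ and all large $p$, the $L^q$ norm of $V$ is at most $C_{q,\delta}\,\alpha$. Such bounds can be added and multiplied.

**LEMMA 4.1.** *Let $\Pi$ be a fixed orthogonal projection in $\mathcal S$ of rank $k\ge\delta p^2/2$, and let $Y=\|\Pi(uu^T)\|_F^2$. Then $1/Y=O_*(1)$ and $E(1/Y)\le p^2/(2k)+Cp^{-1/2}$.*

**PROOF.** By (F3) and (F1),

$$EY=\frac{2k+\|\Pi I\|_F^2}{p(p+2)},\qquad \operatorname{Var}Y\le\frac Cp,\qquad \mathbb P(Y<\delta/2)\le2e^{-cp}. \tag{4.2}$$

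For the first claim it is therefore enough to bound each negative moment of $Y$ by a power of $p$.

Fix an integer $s$. Choose successively matrices $B_1,\dots,B_s$ in the range of $\Pi$ and orthonormal vectors $e_1,\dots,e_s$ as follows. Take $\|B_l\|_F=1$ with $B_le_j=0$ for $j<l$, which is possible when $sp<k$. Then take for $e_l$ an eigenvector of $B_l$ with eigenvalue $|\beta_l|\ge p^{-1/2}$.

Let $z$ be standard normal and put $z_l=e_l^Tz$. Then $z^TB_lz$ equals $\beta_lz_l^2$ plus a term that does not involve $z_1,\dots,z_l$. Integrating over $z_1,\dots,z_s$ in this order gives
$$\mathbb P\big(\|\Pi(zz^T)\|_F\le x\big)\le\mathbb P\big(\max_l|z^TB_lz|\le x\big)\le\big(Cp^{1/4}x^{1/2}\big)^s.$$
Now $\|\Pi(zz^T)\|_F^2$ is distributed as $\|z\|^4Y$ with independent factors, and $E\|z\|^{-4q}\ge p^{-2q}$. Taking $s>4q$ bounds $EY^{-q}$ by a power of $p$.

The second claim follows from the first, (4.2), the identity $1/Y-1/EY=(EY-Y)/(Y\,EY)$ and the Cauchy–Schwarz inequality. □

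In particular, $\phi_1,\dots,\phi_n$ are linearly independent with probability 1. Let $M_1,\dots,M_n$ be the dual basis of their span, so that $u_j^TM_iu_j=\delta_{ij}$.

**LEMMA 4.2.** *We have $\|M_i\|_F=O_*(1)$ and*

$$E\|M_i\|_F^2\le(1-2n/p^2)^{-1}+Cp^{-1/2}. \tag{4.3}$$

*Moreover, for distinct $i,j,l$,*
$$\langle M_i,M_l\rangle=O_*(n^{-1/2}),\qquad \|M_iu_l\|=O_*(p^{-1/2}),\qquad u_j^TM_iM_lu_j=O_*((np)^{-1/2}).$$

**PROOF.** Let $\Pi_l$ project onto the orthogonal complement of $\{\phi_j:j\ne l\}$. Then $M_l=\Pi_l\phi_l/\|\Pi_l\phi_l\|_F^2$, and the first two claims follow from Lemma 4.1.

Suppose that $B\in\mathcal S$ is a function of the $u_j$, $j\ne l$, and is orthogonal to all $\phi_j$ with $j\ne i,l$. By (F2),
$$|\operatorname{tr}B|=\Big|\Big\langle B,\ I-\frac p{n-2}\sum_{j\ne i,l}\phi_j\Big\rangle\Big|=\|B\|_F\,O_*(p/\sqrt n).$$
Applying (F3) conditionally, we obtain

$$\langle B,\phi_l\rangle=\|B\|_F\,O_*(n^{-1/2}). \tag{4.4}$$

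Let $M'$ be the dual matrix of $\phi_i$ computed without $\phi_l$, and put $\theta=\langle M',\phi_l\rangle$. Then $M_i=M'-\theta M_l$ and $M'\perp M_l$. Hence $\|M'\|_F\le\|M_i\|_F$, and $\theta=O_*(n^{-1/2})$ by (4.4). This bounds $\langle M_i,M_l\rangle=-\theta\|M_l\|_F^2$. By (F3), $\|M'u_l\|=O_*(p^{-1/2})$, which bounds $\|M_iu_l\|$.

It follows that also $\|M'u_j\|\le\|M_iu_j\|+|\theta|\|M_lu_j\|=O_*(p^{-1/2})$. Finally,
$$u_j^TM_iM_lu_j=\|M_l\|_F^2\,\big\langle\Pi_l\operatorname{sym}(M'\phi_j),\phi_l\big\rangle-\theta\|M_lu_j\|^2,$$
and (4.4) gives the last claim. □

Put $P_j=I-\phi_j$. On the product of the $n$ unit spheres, define the tangent vector field $w^i$ by
$$w^i_j=P_jM_iu_j=M_iu_j-\delta_{ij}u_j,\qquad j=1,\dots,n,$$
and let $D_i=\operatorname{div}w^i$.

These fields are singular where the $\phi_j$ are dependent, so integration by parts needs a justification. Let $\Xi=1+\sum\|M_j\|_F^2$, which is 1 plus the trace of the inverse Gram matrix of the $\phi_j$. Its sublevel sets are compact and avoid the singularities. For each field used below, the field, its divergence and the derivative of $\Xi$ along it are bounded by a constant times a fixed power of $\Xi$. This power is integrable for large $p$, by Lemma 4.2. Multiplying the field by a smooth cutoff $\chi(\Xi/s)$ and letting $s\to\infty$ shows that its divergence has mean zero. In particular, $ED_i=0$.

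**LEMMA 4.3.** $ED_i^2\le2n\,E\|M_i\|_F^2+Cp^{3/2}$.

**PROOF.** Take $i=1$, and write $M=M_1$ and $w=w^1$. We use the integral formula of Yano (1952), which results from integrating the identity
$$\operatorname{div}\big(\nabla_ww-(\operatorname{div}w)w\big)=\operatorname{tr}\big((\nabla w)^2\big)+\operatorname{Ric}(w,w)-(\operatorname{div}w)^2.$$
On a product of unit spheres it reads

$$ED_1^2=E\operatorname{tr}\big((\nabla w)^2\big)+(p-2)\,E\sum_j\|w_j\|^2. \tag{4.5}$$

By (F2),
$$p\sum_j\|w_j\|^2\le\Big\langle M^2,\,p\sum_j\phi_j\Big\rangle=n\|M\|_F^2+O_*(\sqrt{np}).$$
It remains to bound the trace by $n\|M\|_F^2+O_*(p^{3/2})$.

Write $M=\sum c_j\phi_j$, where $c_j=\langle M,M_j\rangle$. Let $\Pi$ project onto the orthogonal complement of all the $\phi_j$. In a tangent direction $\xi=(\xi_j)$ we have $\dot\phi_j=2\operatorname{sym}(\xi_ju_j^T)$. Differentiating $M=\sum c_j\phi_j$ determines $\Pi\dot M$, and differentiating $\langle M,\phi_j\rangle=\delta_{1j}$ determines the remaining component:

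$$\dot M=\Pi\sum_jc_j\dot\phi_j-2\sum_j(w_j^T\xi_j)M_j.$$

Define $(\mathcal LB)_j=P_jBu_j$ for $B\in\mathcal S$, so that $\mathcal L^*\xi=\sum\operatorname{sym}(\xi_ju_j^T)$. Also put $(\mathcal D\xi)_j=c_j\xi_j$. Then $\nabla w=\mathcal A+2\mathcal B-2\mathcal C$, where

$$(\mathcal A\xi)_j=P_j(M-\delta_{1j}I)\xi_j,\qquad \mathcal B=\mathcal L\Pi\mathcal L^*\mathcal D,\qquad \mathcal C\xi=\sum_j(w_j^T\xi_j)\,\mathcal LM_j.$$

Let $\mathcal JB=\operatorname{sym}(BM)$. Since $\mathcal L^*\mathcal D\mathcal LB=\mathcal JB-\sum c_j(u_j^TBu_j)\phi_j$, we have

$$\Pi\mathcal L^*\mathcal D\mathcal L=\Pi\mathcal J. \tag{4.6}$$

We now bound the six traces in $\operatorname{tr}((\nabla w)^2)$ by means of Lemma 4.2.

1. The operator $\mathcal A$ is block diagonal, so $\operatorname{tr}\mathcal A^2\le(n+1)\|M\|_F^2+2p$.

2. By (4.6), $\operatorname{tr}\mathcal B^2=\operatorname{tr}((\Pi\mathcal J)^2)$. This is at most the squared Hilbert–Schmidt norm of $\mathcal J$, which is at most $p\|M\|_F^2$.

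3. Put $v_{jl}=w_j^TM_lu_j$. Then $\operatorname{tr}\mathcal C^2=\sum v_{jl}v_{lj}\le\sum v_{jl}^2$. If $1,j,l$ are distinct, $v_{jl}=O_*((np)^{-1/2})$. The remaining terms, at most $3n$ in number, are $O_*(p^{-1/2})$, except that $v_{11}=O_*(1)$. So the sum is $O_*(n/p)$.

4. The $j$th diagonal block of $\mathcal B$ has operator norm at most $|c_j|$. That of $\mathcal A$ has trace norm at most $\sqrt p\,\|M\|_F+p\delta_{1j}$. Hence $\operatorname{tr}\mathcal A\mathcal B=O_*(\sqrt{np})$.

5. We have $|\operatorname{tr}\mathcal A\mathcal C|\le(\|M\|+1)\sum\|w_j\|\|M_j\|=O_*(n/\sqrt p)$.

6. By (4.6), $\operatorname{tr}\mathcal B\mathcal C=\sum w_j^T(\Pi\mathcal JM_j)u_j=O_*(n/\sqrt p)$.

As $n\le p^2$, all terms other than $n\|M\|_F^2$ are $O_*(p^{3/2})$. □

**PROOF OF THEOREM 4.1.** We may assume that $b\le p$. Let $\mu$ have the prior $N(0,\tau^2I)$. Independently, let $H=G^{-1}$ have a density proportional to
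$$|\det H|^{\nu-p}\exp(-\nu\|H\|_F^2/2),\qquad \nu=\lceil p^{3/2}\rceil.$$
Then $\nu HH^T$ and $\nu H^TH=\nu\Sigma^{-1}$ are standard Wishart matrices with $\nu$ degrees of freedom. By (F2), the prior probability that $\|\Sigma-I\|>5p^{-1/4}$ is at most $2e^{-p/2}$.

It therefore suffices to bound the lower limit of the Bayes risk $\varrho=E\min\{L(T),b\}$ as $\tau\to\infty$. By Fatou's lemma we may fix the radii. After rescaling, $r_i=1/a_i$. For each $\tau$, we can approximate $T$ in probability by smooth functions of the observations with compact support. Since the loss is bounded, we may assume that $T$ is such a function.

For $e\in\mathbb R^p$, put $B_e=\sum_ia_i(u_i^Te)M_i$. Consider the vector field $Z_e$ given by

$$\dot\mu=-Ge,\qquad \dot G=GB_e,\qquad \dot u_j=a_je-B_eu_j. \tag{4.7}$$

It is tangent to the spheres, because $u_j^TB_eu_j=a_ju_j^Te$. It leaves every $X_j=\mu+r_jGu_j$ fixed. Also $\dot H=-B_eH$. The standardized error $\epsilon=H(T-\mu)$, for which $L(T)=\|\epsilon\|^2$, thus satisfies $\dot\epsilon=e-B_e\epsilon$.

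We compute the divergence of $Z_e$ with respect to the joint distribution of $(\mu,H,u_1,\dots,u_n)$. The $\mu$-component contributes $\mu^TGe/\tau^2$. The $H$-component contributes $\nu\langle B_e,HH^T-I\rangle$. On the spheres,
$$\dot u_j=\sum_ia_i\big\{\delta_{ij}P_ie-(u_i^Te)w^i_j\big\},$$
and the field $P_ie$ has divergence $-(p-1)u_i^Te$. The total divergence is therefore $e^T(G^T\mu/\tau^2-\zeta)$, where

$$\zeta=\sum_ia_i\zeta_i,\qquad \zeta_i=(p-1+D_i-N_i)u_i+w^i_i,\qquad N_i=\nu\langle M_i,HH^T-I\rangle.$$

Changing the sign of one $u_j$ is an isometry that preserves every $M_i$ and carries each field $w^i$ into itself. So it preserves $D_i$ and $N_i$. Thus $\zeta_i$ is odd in $u_i$ and even in the other directions, and $E\zeta_i^T\zeta_j=0$ for $i\ne j$.

Given the directions, $N_i$ has mean 0 and variance $2\nu\|M_i\|_F^2$. Since $w^i_i\perp u_i$ and $ED_i=0$, Lemma 4.3 and (4.3) give

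$$E\|\zeta\|^2\le(p-1)^2+ED_1^2+(2\nu+1)E\|M_1\|_F^2\le\frac{p^2}{1-2n/p^2}+Cp^{3/2}. \tag{4.8}$$

Let $e_1,\dots,e_p$ be the standard basis. The same symmetry gives $E\sum_k\|B_{e_k}\|_F^2=E\|M_1\|_F^2\le C$.

Now take $\psi(\epsilon)=\epsilon(1+\|\epsilon\|^2/b)^{-1/2}$, with Jacobian matrix $\psi'$. Direct computation shows that
$$\|\psi\|^2\le\min(\|\epsilon\|^2,b),\qquad \|\psi'\|\,\|\epsilon\|\le\sqrt b,\qquad \operatorname{tr}\psi'\ge(p-1)\Big(1-\frac{\min(\|\epsilon\|^2,b)}b\Big).$$
The divergence of $\sum_k\psi_k(\epsilon)Z_{e_k}$ has mean zero. This follows from the cutoff argument above, with $\|\mu\|^2+\|H\|_F^2+\|G\|_F^2$ added to $\Xi$. Hence

$$E\operatorname{tr}\psi'-E\sum_ke_k^T\psi'B_{e_k}\epsilon=E\,\psi^T(\zeta-G^T\mu/\tau^2).$$

The second term on the left is at most $C\sqrt{bp}$ in absolute value. There is nothing to prove if $\varrho>1$. Otherwise, the Cauchy–Schwarz inequality yields

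$$(p-1)(1-1/b)-C\sqrt{bp}\le\sqrt\varrho\,\Big\{(E\|\zeta\|^2)^{1/2}+\tau^{-1}(E\|G\|_F^2)^{1/2}\Big\}.$$

Letting $\tau\to\infty$ and inserting (4.8) proves (4.1). □

**REMARK.** The bound can exceed the Fisher bound by an arbitrarily large factor. Suppose that the $\log R_i$ are independent $N(0,s^2)$ variables. In units of $1/(nER_1^{-2})$, the Fisher bound for the mean squared Mahalanobis error is $p^2/\{(p-2)^2+s^{-2}\}$. This tends to 0 when $s=o(1/p)$, whereas under (A) every estimator has $\mathcal R\ge1-\gamma$. Likewise, under (A) with $\gamma=0$, the sample mean is asymptotically minimax for the center of a uniform distribution in or on an unknown ellipsoid.

## 5. Efficiency

We next show that the constant in Theorem 4.1 is sharp, and that the gain it allows cannot always be obtained by an ordinary estimator.

**THEOREM 5.1.** *Assume* (A), *and let the observations be a multivariate Cauchy sample. Every ordinary estimator has $\mathcal R\ge1$. There is an affine equivariant informed estimator with $\mathcal R=(1-\gamma)_+$.*

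**PROOF.** Write $X_i=\mu+Gz_i/z_{i0}$, where $(z_{i0},z_i)$ is standard normal in $\mathbb R^d$ and $d=p+1$. Then $R_i=\|z_i\|/|z_{i0}|$, condition (N) holds, and $\sum R_i^{-2}=(n/p)(1+o_P(1))$. We may therefore replace $\sum R_i^{-2}$ by $n/p$ in the truncated loss.

For the first claim take $G=I$, give $\mu$ the prior $N(0,I)$, and reveal the $z_{i0}$. The posterior is normal with covariance $I/(1+\sum z_{i0}^2)$. By Anderson's inequality, the Bayes risk with $b=1$ is at least
$$E\min\Big\{\frac np\,\frac{\chi_p^2}{1+\chi_n^2},\,1\Big\}\to1.$$

If $\gamma=0$, the second claim follows from Theorem 3.1. So let $\gamma>0$. Put
$$y_i=\frac{(1,X_i)}{\sqrt{1+R_i^2}},\qquad S=\frac dn\sum_iy_iy_i^T.$$
Let $Q$ minimize $\operatorname{tr}(QSQS)$ over the symmetric matrices with $y_i^TQy_i=1$ for all $i$, and put $\Gamma=2S-SQS$. Define $T$ by writing the first column of $\Gamma$ as $\Gamma_{00}(1,T)$.

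A nonsingular linear map $y_i\mapsto Fy_i$ changes $\Gamma$ into $F\Gamma F^T$. So $T$ is affine equivariant, and we may take $\mu=0$ and $G=I$. Up to their signs, the $y_i$ are then independent and uniform on the unit sphere of $\mathbb R^d$. In particular, the identity matrix satisfies the constraints.

Let $\Pi_k$ project onto the orthogonal complement of $y_1y_1^T,\dots,y_ky_k^T$. Put $\rho_k=\|\Pi_kI\|_F^2=\operatorname{tr}(\Pi_kI)$. We first show that

$$\limsup E\rho_n\le2(1-\gamma)_+/\gamma. \tag{5.1}$$

Since $\rho_k$ is nonincreasing in $k$, it suffices to treat $\gamma<1$. Put $k_0=d(d+1)/2$ and $\phi=y_{k+1}y_{k+1}^T$. Then
$$\rho_{k+1}=\rho_k-V/Y,\qquad V=\langle\Pi_kI,\phi\rangle^2,\qquad Y=\|\Pi_k\phi\|_F^2.$$
Condition on $y_1,\dots,y_k$. By (F3), $EV=\rho_k(\rho_k+2)/\{d(d+2)\}$ and $(EV^2)^{1/2}\le C\,EV$. Together with (4.2), this gives

$$E\frac VY\ge\frac{(EV)^2}{E(VY)}\ge\frac{EV}{EY+Cd^{-1/2}}\ge(1-Cd^{-1/2})\frac{\rho_k(\rho_k+2)}{2(k_0-k)}.$$

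By Jensen's inequality, $E\rho_k-E\rho_{k+1}$ satisfies the same lower bound with $E\rho_k$ in place of $\rho_k$. The function $f(x)=\log\{x/(x+2)\}$ is negative and concave, with derivative $2/\{x(x+2)\}$. Hence
$$f(E\rho_n)\le-(1-Cd^{-1/2})\sum_{k<n}\frac1{k_0-k}\to\log(1-\gamma),$$
which proves (5.1).

Put $\Theta=S-I$ and $\Delta=Q-I$. By (F2), $\|\Theta\|=O_P(p^{-1/2})$, so that $\|\Theta^2\|_F=o_P(1)$. The matrix $\Delta$ lies in the range of $\Pi_n$, and the minimizer satisfies $\Pi_n(SQS)=0$. Since $\Pi_nS=0$, this means that
$$\Pi_n(S\Delta S)=\Pi_nI-\Pi_n\Theta^2.$$
Taking the inner product with $\Delta$ and using (5.1) shows that $\|\Delta\|_F=O_P(1)$. Therefore, in Frobenius norm, $\Delta=\Pi_nI+o_P(1)$ and
$$\Gamma-I=-\Theta^2-S\Delta S=-\Pi_nI+o_P(1).$$

The distribution of $\Gamma$ is invariant under orthogonal conjugation. Given $\|\Gamma-I\|_F$, the squared norm of the first column of $\Gamma-I$ thus has mean $\|\Gamma-I\|_F^2/d$. It follows that $\Gamma_{00}\to1$ in probability. By Jensen's inequality and (5.1),
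$$E\min\{L(T),b\}\le E\min\Big\{\frac n{pd}\|\Gamma-I\|_F^2,\,b\Big\}+o(1)\le\frac\gamma2E\rho_n+o(1)\le(1-\gamma)_++o(1).$$
Theorem 4.1 gives the matching lower bound on $\mathcal R(T)$. □

Beyond $n\sim p^2/2$, a competitor only needs to know the radial distribution.

**THEOREM 5.2.** *Assume* (A) *and $n\ge p(p+3)/2+2$. For every ordinary estimator $t$ there are finitely supported distributions $F_p$ on $[\sqrt p/2,2\sqrt p]$ with the following property. For independent radii from $F_p$ we have $\mathcal R(t)\ge1$, while an estimator that depends only on $F_p$ and the observations equals $\mu$ with probability 1.*

**PROOF.** Let $F_p$ be the empirical distribution of $n^3$ independent $\chi_p$ variables, each conditioned to lie in the stated interval. Averaged over $F_p$, the joint distribution of the radii is within $o(1)$, in total variation, of that of independent $\chi_p$ variables. The latter give a normal sample. The Bayes argument in the preceding proof, with $z_{i0}=1$, shows that the average risk of $t$ with $b=1$ is $1-o(1)$. Some realization of $F_p$ therefore has at least this risk.

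For the competitor, choose $(\mu',\Sigma')$ such that all the distances $\|X_i-\mu'\|_{\Sigma'^{-1}}$ lie in the support of $F_p$. We show that $\mu'=\mu$ almost surely. Take $\mu=0$ and $G=I$. There are finitely many possibilities for the true radii $r_i$ and the proposed distances $r_i'$, so we may fix both.

Let $\mathcal Q_k$ be the space of pairs $(q,\lambda)$, where $q$ is a polynomial of degree at most 2 and $q(X_i)=\lambda r_i'^2$ for $i\le k$. Then $\dim\mathcal Q_0=p(p+3)/2+2$. Call $q$ radial if $q(x)=\alpha\|x\|^2+\beta$.

A nonradial $q$ is nonconstant on every sphere about 0, and its level sets there have measure zero. So, as long as $\mathcal Q_k$ contains a pair with nonradial $q$, the next observation reduces the dimension almost surely. Hence $\mathcal Q_n$ contains only radial polynomials. In particular $\|x-\mu'\|^2_{\Sigma'^{-1}}$ is radial, which forces $\mu'=0$. □

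Theorems 3.1, 4.1, 5.1 and 5.2 together answer the question of the introduction.

**COROLLARY 5.1.** *Under* (A), *the largest efficiency that an ordinary estimator can guarantee over the class* (N), *against informed estimators, is*
$$(1-\gamma)_+,$$
*and $t_n$ guarantees it. In particular, $t_n$ is fully efficient throughout* (N) *when $n=o(p^2)$. If $\gamma>1$, no positive efficiency can be guaranteed, even for independent identically distributed observations and competitors that know only the radial distribution.*

Against competitors that know only the radial distribution, $t_n$ still guarantees $1-\gamma$ when $\gamma<1$. So $n\sim p^2/2$ is the threshold for a positive guarantee in that setting as well. We have not determined the best constant in that setting for $0<\gamma\le1$.

## 6. Robustness

For a collection $\mathbf X$ of $n$ points, let $\varepsilon^*(t,\mathbf X)$ be the replacement breakdown point of Donoho and Huber (1983). It is the least fraction $m/n$ such that $t$ is unbounded over the collections that differ from $\mathbf X$ in at most $m$ points.

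**THEOREM 6.1.** *For $n>p$ and every collection $\mathbf X$,*
$$\varepsilon^*(t_n,\mathbf X)\ge\min\Big\{\varepsilon^*(m_n,\mathbf X),\ \frac{\lfloor(n-p)/2\rfloor+1}n\Big\}.$$

**PROOF.** Replace a fraction of the points that is smaller than the right-hand side. Then $m_n$ stays bounded, and at least $h$ original points remain. Let $r>0$ bound the norms of the original points. If $s_n$ is accepted, apply condition (a) to $\ell(x)=v^Tx/r$ for all unit vectors $v$. This gives $\|s_n\|\le r\log n$. □

For example, let $m_n$ be the estimator of Lopuhaä (1992) with a strictly convex $\rho$, based on a covariance estimator with maximal breakdown point [Davies (1987)]. By Theorem 4.1 of the former paper, $\varepsilon^*(m_n,\mathbf X)\ge\lfloor(n-p+1)/2\rfloor/n$ for $\mathbf X$ in general position. The same bound then holds for $t_n$.

Condition (b) also controls the size of the error under contamination. Let $\Phi$ be the standard normal distribution function.

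**THEOREM 6.2.** *Let $X_1,\dots,X_n$ be a sample from $N(\mu,\Sigma)$, and let $\eta=\varepsilon+2K\sqrt{p/n}<1/2$. With probability at least $1-e^{-p}$, every collection $\mathbf Y$ obtained by replacing at most $\varepsilon n$ observations satisfies*
$$\|t_n(\mathbf Y)-\mu\|_{\Sigma^{-1}}\le\max\Big\{\|m_n(\mathbf Y)-\mu\|_{\Sigma^{-1}},\ \Phi^{-1}\big(\tfrac12+\eta\big)\Big\}.$$

**PROOF.** Take $\mu=0$ and $\Sigma=I$, and suppose that $s=s_n(\mathbf Y)\ne0$ is accepted. By (b), the halfspace $\{x:s^Tx\ge\|s\|^2\}$ contains at least $n/2-K\sqrt{np}-\varepsilon n$ original observations. On the event of (F4), its probability $1-\Phi(\|s\|)$ is at least $1/2-\eta$. □

Thus, when $\eta$ stays away from $1/2$, any error bound of order $\varepsilon+\sqrt{p/n}$ for $m_n$ at the normal model carries over to $t_n$. By Theorem 3.1, the choice of $m_n$ has no effect on the efficiency.

## REFERENCES

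BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

CHIERICHETTI, F., DASGUPTA, A., KUMAR, R. and LATTANZI, S. (2014). Learning entangled single-sample Gaussians. In *Proc. 25th ACM–SIAM Symposium on Discrete Algorithms*.

COMPTON, S. and VALIANT, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In *Proc. 56th ACM Symposium on Theory of Computing*. arXiv:2312.02417.

COUILLET, R., PASCAL, F. and SILVERSTEIN, J. W. (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *J. Multivariate Anal.* **139** 56–78.

DALALYAN, A. S. and MINASYAN, A. (2022). All-in-one robust estimator of the Gaussian mean. *Ann. Statist.* **50** 1193–1219.

DAVIES, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

DE LA CERDA, S., POTECHIN, A., TULSIANI, M. and XU, J. (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

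DONOHO, D. L. and HUBER, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* 157–184. Wadsworth, Belmont, Calif.

FENG, L., LIU, B. and MA, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. *J. Bus. Econom. Statist.* **39** 807–815.

FORTUNATI, S., DELMAS, J.-P. and OLLILA, E. (2026). Nuisance parameters and elliptically symmetric distributions: A geometric approach to parametric and semiparametric efficiency. *IEEE Trans. Inform. Theory* **72** 6902–6927.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

KENT, J. T. and TYLER, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Statist.* **15** 247–254.

KENT, J. T. and TYLER, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

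KLAASSEN, C. A. J. (1979). Nonuniformity of the convergence of location estimators. In *Proc. Second Prague Symposium on Asymptotic Statistics*. North-Holland, Amsterdam.

LOPUHAÄ, H. P. (1992). Highly efficient estimators of multivariate location with high breakdown point. *Ann. Statist.* **20** 398–413.

MAILLARD, A., TROIANI, E., MARTIN, S., KRZAKALA, F. and ZDEBOROVÁ, L. (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. In *Advances in Neural Information Processing Systems* **37**.

MARONNA, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4** 51–67.

MARONNA, R. A. and YOHAI, V. J. (2015). Robust and efficient estimation of high dimensional scatter and location. arXiv:1504.03389.

MISIAKIEWICZ, T. and WEN, G. G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

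NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

ROMANOV, E., KUR, G. and NADLER, B. (2023). Tyler's and Maronna's M-estimators: Non-asymptotic concentration results. *J. Multivariate Anal.* **196** 105184.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

TYLER, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15** 234–251.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

YAN, G., ZHAO, P. and FENG, L. (2025). Inverse norm weighted maxsum test for high dimensional location parameters. arXiv:2501.14168.

YANO, K. (1952). On harmonic and Killing vector fields. *Ann. of Math.* **55** 38–45.

ZHANG, T., CHENG, X. and SINGER, A. (2016). Marčenko–Pastur law for Tyler's M-estimator. *J. Multivariate Anal.* **149** 114–123.
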